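\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{rules}{Rule}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Fault-Tolerant Distributed Algorithms Can Be Derandomized Exactly When the Faulty Agents Do Not Form a Cut-Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a derandomization theorem for synchronous networks with Byzantine faults and no secret communication. Suppose that the faulty agents, however numerous, never disconnect the reliable ones. Then every randomized method, for every problem, can be replaced by a deterministic method whose worst-case loss is at most a constant times the expected loss of the original. The constant depends only on the network and the fault model, and not on the problem, the input size, or the running time. In particular, a small constant failure probability can be reduced to zero, even on networks where Byzantine agreement is impossible. The connectivity condition is necessary. We determine the best constant when the fault scenarios share no reliable link; it is $4$ for three agents of which one is faulty. For $n$ agents and a fixed number $f$ of faults, it is of order $n^f$ on complete networks and, up to a polynomial factor, $(f+1)^n$ on the worst $(f+1)$-connected networks. We apply the theorem to the convergence and termination of distributed optimization algorithms.
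\end{abstract}

\begin{IEEEkeywords}
Byzantine Faults, Derandomization, Distributed Optimization, Termination.
\end{IEEEkeywords}

\section{Introduction}
Agents that solve an optimization problem together must exchange iterates, judge their progress, and decide when to stop, although some of them may send false data. The classical remedy is Byzantine agreement, which gives all reliable agents the same view of the computation. To tolerate $f$ faults, agreement needs more than $3f$ agents and a $(2f+1)$-connected network~\cite{psl,dolev}. Sparse networks, such as those that follow a power grid, seldom meet this requirement.

Alkhraijah and Molzahn~\cite{source} study termination under a much weaker requirement: the faulty agents must not form a cut-set. Their method is deterministic, and it promises simultaneous termination only if the faults have ceased by the time the algorithm converges. Their work raises the question of what agents can accomplish under the cut-set requirement alone. Many problems have no deterministic solution in this regime, and randomization is the usual way around such barriers. A designer would gladly accept a tiny failure probability in exchange for tolerating more faults.

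This paper shows that no such exchange is available, for any problem, if the agents toss their own coins and cannot keep their messages secret. The cut-set requirement of~\cite{source} turns out to be exactly the condition under which this is true.

\subsection{Related Work}
Lamport~\cite{lamport} and Fischer, Lynch, and Merritt~\cite{flm} show that the thresholds for agreement also apply to deterministic solutions of several weaker problems, including weak agreement and the firing squad problem. Beyond these thresholds, solvability has no simple description. A recent preprint~\cite{undec} shows that it is undecidable for finite tasks with five agents.

Lower bounds for randomized methods have been obtained one problem at a time. Graham and Yao~\cite{gy} find the optimal success probability of broadcast among three agents. The argument of~\cite{flm} for weaker problems uses a chain of executions whose length grows with the number of rounds. Its probabilistic version, as in~\cite{chor}, multiplies the error by this length and says little about long protocols. Randomization does help in some models. With private links, it solves weak agreement for any number of faults~\cite{fitzi}. Without private links, it can reduce the number of rounds needed for agreement~\cite{gpv}; see~\cite{efron} for recent limits on such speedups.

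General derandomization theorems are known for online algorithms~\cite{bendavid} and for local algorithms in fault-free networks~\cite{ghk}. With Byzantine faults, two elementary approaches are available. One fixes the coins in advance by a union bound over all inputs and faulty behaviors, which requires an error that shrinks with the input size and the running time. The other uses Byzantine agreement to simulate the randomized method in common, which is impossible in the regime of interest. We know of no earlier general result that avoids both restrictions.

Our proofs use three existing ideas. The closest is due to Brandt, Maus, and Uitto~\cite{bmu}, who fix the variables of a Lov\'asz local lemma instance one at a time and charge each increase of a conditional probability to local multiplicative budgets. We adapt this bookkeeping to unbounded interaction with agents who lie, and we pool budgets across fault scenarios to obtain nearly optimal constants. Our exact lower bound uses the game technique of Marks~\cite{marks}. Finally, infinite executions are handled by a Ville-type theorem of the kind studied in game-theoretic probability~\cite{sv,vovk}, which we prove by Martin's argument for Blackwell games~\cite{martin98}.

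\subsection{Contributions}
We call the worst ratio between deterministic loss and randomized expected loss the \emph{price of determinism} and denote it by $\Gamma$. Any problem that can be solved with failure probability below $1/\Gamma$ can be solved deterministically with no failures. This paper:
\begin{itemize}
\item Gives a derandomization method that needs no agreement, and proves that $\Gamma$ is finite if and only if the reliable agents always remain connected (Theorem~\ref{t:main}),
\item Determines $\Gamma$ exactly when the fault scenarios share no reliable link (Theorem~\ref{t:exact}),
\item Shows that, for a fixed number $f$ of faults, the worst-case $\Gamma$ is infinite, exponential in $n$, or polynomial in $n$ according to whether the connectivity is at most $f$, between $f+1$ and $2f$, or above $2f$ (Theorem~\ref{t:conn}), and
\item Transfers convergence guarantees from randomized to deterministic algorithms, and impossibility results in the opposite direction.
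\end{itemize}
For example, on a complete network with any number $f<n$ of faults, a failure probability below $\max\{(en)^{-f},3^{-n}\}$ can always be removed. The results concern fault tolerance and communication rounds. We place no limit on local computation or message length.

\subsection{Organization}
Section~\ref{s:problem} describes the model. Section~\ref{s:method} gives the derandomization method and proves the main theorem. Section~\ref{s:price} evaluates the price of determinism, and Section~\ref{s:apps} contains applications. Section~\ref{s:remarks} examines the assumptions, and Section~\ref{s:conclusion} concludes.

\section{Derandomization Problem}\label{s:problem}
This section defines methods, faults, and losses in a form that covers both one-shot tasks and iterative algorithms.

\subsection{Notation}
The network is an undirected graph $G(\A,\E)$ with agents $\A=\{1,\ldots,n\}$. A \emph{scenario} $s=(\A_s,\E_s)$ is a nonempty subgraph that lists the reliable agents and the reliable links. A fault model is a nonempty family $\Sc$ of scenarios. The agents know $G$ and $\Sc$, but not which scenario occurs. For $f<n$, the family $\Sc_f$ consists of the subgraphs obtained by deleting at most $f$ agents. We write $[K]=\{1,\ldots,K\}$, and $h\prec\xi$ means that $h$ is a finite prefix of $\xi$.

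\subsection{Problem Statement and Definitions}
\begin{definition}[D1]
\emph{Method}: In every iteration $t=1,2,\ldots$, each agent receives an input, takes part in a fixed number $q\ge0$ of synchronous message exchanges with its neighbors, and produces an output. An iteration thus has $q+1$ \emph{stages}. In each stage, agent~$i$ first makes an \emph{observation}, which is its input in the first stage and its incoming messages in the others. It then makes a \emph{draw} $\omega$, with fresh independent randomness, from a countably supported distribution $p_i(\cdot\mid\eta)$. Here $\eta$ is its \emph{local history} of observations and draws. Finally, it sends messages or, in the last stage, produces its output. These are functions of the local history. The method is \emph{deterministic} if all the distributions are point masses.
\end{definition}

Inputs, outputs, and messages range over arbitrary nonempty sets. For instance, an input may be an objective function and an output may be a real vector. A missing or malformed message is read as a default message.

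\begin{definition}[D2]
\emph{Adversary}: In scenario $s$, the agents in $\A_s$ follow the method, and the links in $\E_s$ deliver what is sent. An adversary chooses all inputs and everything delivered on the other links. When it chooses the observations of a stage, it knows the observations and draws of all earlier stages.
\end{definition}

This is the standard rushing, full-information adversary. The possible executions form a tree $\mathcal{H}_s$ of \emph{histories}. Each stage starts at an \emph{adversary node}, whose children are the permitted tuples of observations of $\A_s$. It continues with one \emph{chance node} for each $i\in\A_s$, in increasing order, whose children are the draws of positive probability. A \emph{run} is an infinite branch. An adversary strategy $\sigma$ selects a child at every adversary node. It reaches only countably many nodes and defines a distribution on runs.

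\begin{definition}[D3]
\emph{Problem}: A problem specifies the input and output sets and, for each $s\in\Sc$, a loss $\ell_s\in[0,\infty]$. The loss is a Borel function of the sequence of inputs and outputs of the agents in $\A_s$, for the product of discrete topologies. The \emph{risk} of a method in scenario $s$ is $R_s=\sup_\sigma\Ex_\sigma[\ell_s]$.
\end{definition}

Every loss that depends on finitely many iterations is allowed, as is every function of real iterates that is Borel in the usual sense. Restrictions on the inputs are expressed by assigning zero loss when they are violated. If $\ell_s$ is the indicator of a failure, we call $R_s$ the \emph{failure probability}. For a deterministic method, the risk is the supremum of the loss over all runs.

\begin{definition}[D4]
\emph{Price of determinism}: The price $\Gamma=\Gamma(G,\Sc)$ is the infimum of all $C$ with the following property. Every problem that has a method with all risks at most $1$ has a deterministic method with all risks at most $C$.
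\end{definition}

If all failure probabilities are at most $\varepsilon<1/\Gamma$, then rescaling the loss yields a deterministic method whose failure indicator is always below $1$. That method never fails.

\section{Derandomization Method}\label{s:method}
The deterministic method simulates the randomized one and selects each draw so that the expected future loss stays small. The difficulty is that the agents neither know the scenario nor share a view of the past. Faulty agents can invent a danger in a false scenario and induce a reliable agent to avert it at the expense of the true one. They can also repeat this indefinitely. We use balances that limit the total harm one agent can do to a scenario over the entire run.

We need one assumption. For faulty agents, it is the cut-set requirement of~\cite{source}.

\begin{assumption}[A1]
Every scenario in $\Sc$ is a connected graph.
\end{assumption}

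\subsection{Loss Certificates}
Fix a problem and a randomized method. A nonnegative function $M$ on $\mathcal{H}_s$ is a \emph{supermartingale} if $M(h')\le M(h)$ for every child $h'$ of an adversary node $h$, and the mean of $M$ over the children of each chance node $h$ is at most $M(h)$. If such a function is finite at the root $\emptyset$, it is finite everywhere.

\begin{proposition}[P1]
For every real $r_s>R_s$, there is a strictly positive supermartingale $M_s$ with $M_s(\emptyset)=1$ such that every run $\xi$ satisfies
\begin{equation}\label{e:cert}
\ell_s(\xi)\le r_s\sup_{h\prec\xi}M_s(h).
\end{equation}
\end{proposition}

The largest expected loss from a given history provides such a bound almost surely. A deterministic simulation may follow a run of probability zero, so we add a term that covers the exceptional runs. For this we follow~\cite{martin98} and use Borel determinacy: in a two-player game of perfect information with arbitrary move sets and a Borel winning condition, one player has a winning strategy~\cite{martin75},~\cite[Sec.~20]{kechris}. If the loss depends on finitely many iterations, there are no exceptional runs and this step is unnecessary.

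\begin{proof}
Let $V(h)$ be the supremum of the expected loss when play starts at $h$. The adversary may move to any child of an adversary node, and may combine nearly optimal strategies for the children of a chance node. Hence $V$ is a supermartingale, and $V(\emptyset)=R_s$. The set
\[
N=\Big\{\xi:\ \ell_s(\xi)>\sup_{h\prec\xi}V(h)\Big\}
\]
is Borel. Under any $\sigma$, the conditional expected loss given a prefix $h$ is at most $V(h)$, and it converges to $\ell_s$ almost surely by L\'evy's upward theorem. Thus $N$ has probability zero under every $\sigma$.

We claim that, for each $a\in(0,1)$, some supermartingale starts at $a$ and is eventually at least $1$ along every run in $N$. Consider a gambler with initial capital $a$ and an opponent who builds a run. At an adversary node, the opponent picks a child and the capital is unchanged. At a chance node, the gambler first names a \emph{bet}, which is a nonnegative function $\varphi$ on the children with mean at most the current capital. The opponent then picks a child $\omega$, and the capital becomes $\varphi(\omega)$. The gambler wins if the run is outside $N$ or the capital is ever at least $1$. This game is Borel. If the gambler has a winning strategy, its capital, frozen once it is at least $1$, proves the claim.

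Otherwise the opponent has a winning strategy $\tau$. We recursively mark nodes and attach to each marked node $h$ a game position consistent with $\tau$. Its capital $X(h)$ is below $1$ because $\tau$ wins. Mark the root, with $X(\emptyset)=a$. At a marked adversary node, mark the child selected by $\tau$, and let $\sigma$ select it too. Define $\sigma$ arbitrarily elsewhere.

At a marked chance node $h$ of depth $k$, put $\delta_k=a2^{-k-3}$. Let $v(\omega)\le1$ be the supremum of $\varphi(\omega)$ over the bets that $\tau$ answers with $\omega$, and let $v(\omega)=0$ if there are none. Then $\Ex[v]+\delta_k>X(h)$. Otherwise $v+\delta_k$ would be a bet, and the answer $\omega$ to it would satisfy $v(\omega)+\delta_k\le v(\omega)$. Mark each child $\omega$ that answers some bet, and extend the position using such a bet with $\varphi(\omega)\ge v(\omega)-\delta_k$.

Set $X=0$ on unmarked nodes. Under $\sigma$, the mean of $X$ decreases by at most $2\delta_k$ at depth $k$, so it is always at least $a/2$. Since $X<1$ and prefixes of marked nodes are marked, the whole run is marked with probability at least $a/2$. Such a run arises from a play consistent with $\tau$ and therefore lies in $N$. This contradiction proves the claim.

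Let $W$ be the sum of infinitely many supermartingales from the claim, with initial values summing to less than $r_s-R_s$. Then $W$ tends to infinity along every run in $N$. The function $M_s=(V+W+r_s-R_s-W(\emptyset))/r_s$ has all the required properties.
\end{proof}

\subsection{Method Procedure}
A \emph{route} between two agents is a fixed path, possibly of length zero, or a fixed family of paths whose deliveries are combined by majority vote. It is \emph{reliable in $s$} if it delivers correctly in both directions in every run of scenario $s$. Transmissions on different routes use separate message fields. Let $L\le n-1$ bound the lengths of the paths.

\begin{definition}[D5]
\emph{Ledger}: A ledger has an agent as its \emph{keeper}, and finitely many accounts and entries. An \emph{account} $c$ has an agent as its \emph{holder}, a route between the keeper and the holder, and a weight $\mu_c>0$. An \emph{entry} $z$ consists of a scenario $s(z)$ that contains the keeper and, for each $i\in\A_{s(z)}$, an account $c(z,i)$ of this ledger that is held by $i$ and whose route is reliable in $s(z)$.
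\end{definition}

The method uses a finite set of ledgers, fixed in advance, with separate accounts. For each agent, the weights of all the accounts it holds must sum to at most $1$. Entries of the same ledger may share accounts. We choose particular ledgers in the proofs of Theorems~\ref{t:main} and~\ref{t:conn}.

The holder of $c$ stores a \emph{balance} $b_c$. The keeper stores its own version $\beta_c$ of the balance and the transcript $\eta_c$ of the observations and draws reported on $c$. For an entry $z$, the keeper interleaves the transcripts of the accounts $c(z,i)$ in the order used in $\mathcal{H}_{s(z)}$ and obtains a sequence $h_z$. The entry is \emph{live} if $h_z\in\mathcal{H}_{s(z)}$. Its \emph{mass} is
\begin{equation}\label{e:mass}
u_z=\frac{M_{s(z)}(h_z)}{\prod_{i\in\A_{s(z)}}\beta_{c(z,i)}}
\end{equation}
if it is live, and $u_z=0$ otherwise. Transcripts only grow, so an entry that is not live never becomes live again.

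\begin{rules}[R0]
Start with empty transcripts and $b_c=\beta_c=1$ for every account.
\end{rules}
\noindent The simulation of each stage begins as follows.
\begin{rules}[R1]
Each agent obtains its observation as in the randomized method, appends it to its simulated local history, and reports it on all of its accounts. The keepers append the reports to their transcripts.
\end{rules}
\noindent The agents then take turns. For $i=1,\ldots,n$, turn $i$ consists of Rules R2--R4.
\begin{rules}[R2]
For each account $c$ held by $i$, let $Z_c$ be the set of live entries that use $c$. If $Z_c\ne\emptyset$, the keeper sends agent~$i$ the \emph{quote}
\begin{equation}\label{e:quote}
\rho_c(\omega)=\frac{\sum_{z\in Z_c}u_z\,M_{s(z)}(h_z\omega)/M_{s(z)}(h_z)}{\sum_{z\in Z_c}u_z},
\end{equation}
which is a function on the support of $p_i(\cdot\mid\eta_c)$.
\end{rules}
\begin{rules}[R3]
Agent~$i$, with simulated local history $\eta$, accepts a quote if it is a positive function on the support of $p_i(\cdot\mid\eta)$ with mean at most $1$. It replaces each missing or unaccepted quote by the constant $1$. It selects the first $\omega$, in a fixed enumeration of the support, such that
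\begin{equation}\label{e:choice}
\sum_{c\text{ held by }i}\mu_c\,b_c\,\rho_c(\omega)\le1.
\end{equation}
It takes $\omega$ as its draw, multiplies each $b_c$ by $\rho_c(\omega)$, and reports $\omega$ on all of its accounts.
\end{rules}
\begin{rules}[R4]
For each account $c$ held by $i$, the keeper appends the received report $\hat\omega$ to $\eta_c$. If it sent a quote in this turn and $\hat\omega$ is in the domain of that quote, it multiplies $\beta_c$ by the value of that quote at $\hat\omega$.
\end{rules}
\begin{rules}[R5]
After turn $n$, each agent sends the messages or produces the output prescribed by its simulated local history.
\end{rules}

Rule R1 takes $L$ exchanges and each turn takes $2L$. One iteration of the deterministic method therefore takes
\begin{equation}\label{e:time}
q'=q+(q+1)(2n+1)L
\end{equation}
exchanges. Inputs and outputs keep their iteration numbers.

\subsection{Method Correctness}
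Fix a scenario $s$ and any run of the deterministic method in it. The next three propositions hold at every \emph{checkpoint}, meaning initially, after Rule R1, and after each turn. The first two hold whatever messages an agent receives.

\begin{proposition}[P2]
A reliable agent $i$ can always make the selection in Rule R3, and $\sum_{c\text{ held by }i}\mu_cb_c\le1$.
\end{proposition}
\begin{proof}
The inequality holds initially. If it holds before turn $i$, the left side of~\eqref{e:choice} has mean at most $1$ under $p_i(\cdot\mid\eta)$. Some $\omega$ in the support therefore satisfies~\eqref{e:choice}, which is the inequality for the updated balances.
\end{proof}

\begin{proposition}[P3]
In a ledger with a reliable keeper, the total mass is at most the number of entries.
\end{proposition}
\begin{proof}
Each mass starts at $1$, so it suffices to show that the total never increases. Rule R1 either moves a live entry from an adversary node to a child or makes its mass zero. Neither event increases the mass.

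Turn $i$ affects only the entries whose scenario contains $i$, and each of them uses exactly one account held by $i$. Fix such an account $c$ with $Z_c\ne\emptyset$. If the report $\hat\omega$ is outside the support of $p_i(\cdot\mid\eta_c)$, all masses in $Z_c$ become zero. Otherwise, by~\eqref{e:quote}, their new sum is
\[
\sum_{z\in Z_c}u_z\,\frac{M_{s(z)}(h_z\hat\omega)}{M_{s(z)}(h_z)\,\rho_c(\hat\omega)}=\sum_{z\in Z_c}u_z.\qedhere
\]
\end{proof}

The simulated messages on $\E_s$ are delivered correctly, and each selected draw has positive probability. Hence the simulated histories of the agents in $\A_s$ form a run $\xi$ of $\mathcal{H}_s$, with the same inputs and outputs as the real run. Every prefix of $\xi$ is the current history at some checkpoint.

\begin{proposition}[P4]
Let $h$ be the current prefix of $\xi$. Every entry $z$ with $s(z)=s$ has $h_z=h$, and each of its accounts has $\beta_c=b_c$.
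\end{proposition}
\begin{proof}
The keeper, holders, and routes of $z$ are reliable. Its transcripts are thus the true simulated local histories, so $h_z=h$ and $z$ is live. In turn $i\in\A_s$, the keeper therefore sends a quote on $c(z,i)$. Every ratio in~\eqref{e:quote} is positive and, by the supermartingale property, has mean at most $1$ under the true distribution of agent~$i$. The quote is an average of these ratios, so it is accepted. The selected draw is reported correctly, and both balances are multiplied by the same number.
\end{proof}

Call positive numbers $w_{s,i}$, for $s\in\Sc$ and $i\in\A_s$, \emph{admissible} if $\sum_{s:\,i\in\A_s}w_{s,i}\le1$ for every agent $i$. We can now prove the main result.

\begin{theorem}\label{t:main}
Suppose that Assumption A1 holds. Take any problem, any method with risks $R_s<r_s<\infty$, and any admissible $w$. There is a deterministic method, with the number of exchanges in~\eqref{e:time}, such that every run of every scenario $s$ satisfies
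\begin{equation}\label{e:main}
\ell_s\le\frac{r_s}{\prod_{i\in\A_s}w_{s,i}}.
\end{equation}
In particular, $\Gamma\le|\Sc|^n$. If Assumption A1 fails, then $\Gamma=\infty$.
\end{theorem}
\begin{proof}
Give each scenario $s$ its own ledger, kept by any agent in $\A_s$. Each $i\in\A_s$ holds one account in it, with weight $w_{s,i}$ and a path inside $s$ as its route. These paths exist by Assumption A1. The ledger has a single entry, consisting of $s$ and these accounts. In scenario $s$, Propositions P3 and P4, followed by P2, give
\[
M_s(h)\le\prod_{i\in\A_s}b_{c(z,i)}\le\prod_{i\in\A_s}w_{s,i}^{-1}
\]
for every $h\prec\xi$. Now~\eqref{e:cert} gives~\eqref{e:main}. The choice $w_{s,i}=1/|\Sc|$ gives the bound on $\Gamma$.

Conversely, let $i$ and $j$ lie in different components of a scenario $s$. Let inputs and outputs lie in $[K]$. Set $\ell_s=K$ if the first output of $i$ equals the first input of $j$, and let all losses be zero otherwise. A uniformly random output has risk at most $1$. Against a deterministic method, fix all other inputs and deliver default messages on all links outside $\E_s$. The output of $i$ then does not depend on the input of $j$, so the adversary can make the two equal. Thus $\Gamma\ge K$ for every $K$.
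\end{proof}

The randomized method only needs to withstand a scenario that is fixed in advance. The deterministic method also withstands faults chosen during the run, since any execution that leaves $s$ uncorrupted is a run of scenario $s$.

\section{The Price of Determinism}\label{s:price}
This section first shows that the product in~\eqref{e:main} cannot be improved in general. It then obtains much smaller bounds for the standard fault model by letting scenarios share accounts.

\subsection{Link-Disjoint Scenarios}
\begin{theorem}\label{t:exact}
Suppose that Assumption A1 holds and the sets $\E_s$ are pairwise disjoint. Then
\[
\Gamma=\gamma:=\inf_{w\text{ admissible}}\ \max_{s\in\Sc}\ \prod_{i\in\A_s}w_{s,i}^{-1}.
\]
Moreover, for every $\varepsilon>1/\gamma$, some one-iteration problem with finite input and output sets can be solved with failure probability at most $\varepsilon$ but has no deterministic solution.
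\end{theorem}

We construct a problem for which any deterministic method must implicitly choose admissible weights. As in~\cite{marks}, the weights are constrained by playing several winning strategies against one another.

\begin{proof}
Theorem~\ref{t:main} gives $\Gamma\le\gamma$. For the converse, let outputs lie in $[K]$ and count only the first iteration. A \emph{box} for $s$ is a tuple $(S_i)_{i\in\A_s}$ of nonempty subsets of $[K]$. Its \emph{density} is $\prod_{i\in\A_s}(|S_i|/K)$. An agent's input is one box for each scenario that contains it. If all agents in $\A_s$ receive the same box for $s$ and each outputs an element of its set $S_i$, then $\ell_s$ is the reciprocal of the density. Otherwise $\ell_s=0$. Independent uniform outputs have risk $1$.

Fix a deterministic method with any number of exchanges. For $i\in\A_s$ and $S\subseteq[K]$, define a game between two players who supply the observations of agent~$i$. The \emph{insider} chooses the box for $s$, and the \emph{outsider} then chooses the rest of the input. In each exchange, the insider chooses the messages arriving on links in $\E_s$, and the outsider then chooses the other incoming messages. The outsider wins if the output is in $S$. The game has finite length, so one player has a winning strategy. Let $k_{s,i}\in[K]$ be the least size of a set for which the outsider has one.

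We claim that $\sum_{s:\,i\in\A_s}(k_{s,i}-1)<K$ for each $i$. Otherwise, cover $[K]$ by sets $S^s$ with $|S^s|<k_{s,i}$. The insider wins the game for each $S^s$. These strategies control different parts of the input and disjoint sets of links, and each move depends only on earlier stages. We can therefore apply them all to one copy of agent~$i$, with default messages on any remaining links. Its output then lies in none of the sets $S^s$, which is impossible.

It follows that $w_{s,i}=k_{s,i}/(K+|\Sc|)$ is admissible. Some scenario $s$ thus has $\prod_{i\in\A_s}w_{s,i}\le1/\gamma$. For each $i\in\A_s$, take a set $S_i$ of size $k_{s,i}$ for which the outsider wins. The adversary gives this box to all agents in $\A_s$ and plays the outsider's strategy at each of them. This is permitted because it controls every link outside $\E_s$ and knows the messages sent on $\E_s$. All outputs fall in the box, whose density is at most
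\begin{equation}\label{e:density}
\gamma^{-1}(1+|\Sc|/K)^n.
\end{equation}
Letting $K\to\infty$ gives $\Gamma\ge\gamma$.

For the last statement, declare a failure when the outputs fall in a common box of density at most $\varepsilon$, and choose $K$ so that~\eqref{e:density} is at most $\varepsilon$.
\end{proof}

For the three two-agent scenarios of a triangle, equal weights give $\gamma\le4$. The product of all six weights is at most $4^{-3}$, so $\gamma=4$. Thus $1/4$ is the sharp threshold below which failures can always be removed. Similarly, $g$ link-disjoint spanning trees have $\Gamma=g^n$, which attains the general bound of Theorem~\ref{t:main}.

\subsection{A Bounded Number of Faulty Agents}
Let $1\le f<n$. In the fault model $\Sc_f$, each agent belongs to
\[
m=\sum_{j=0}^{f}\binom{n-1}{j}\le\min\{n^f,2^{n-1}\}
\]
scenarios. Put $\theta=\min\{e^f,e^{n/e}\}$.

\begin{theorem}\label{t:conn}
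The following bounds hold for $\Sc_f$.
\begin{enumerate}
\item If $G$ is complete or $(2f+1)$-connected, then
\[
m\le\Gamma\le\theta m.
\]
\item If $G$ is $\kappa$-connected with $\kappa>f$, then
\[
\Gamma\le\theta m\Big(\frac{\kappa}{\kappa-f}\Big)^{n}.
\]
\item If $\kappa>f$ and $n\ge2\kappa$, then the complete bipartite network $K_{\kappa,n-\kappa}$, which is $\kappa$-connected, has
\[
\Gamma\ge\Big\lfloor\frac{\kappa}{\kappa-f}\Big\rfloor^{\,n-\kappa}.
\]
\end{enumerate}
\end{theorem}

For the upper bounds, every agent keeps one ledger for all the scenarios that contain it. A holder may treat one keeper badly, but it cannot treat all reliable keepers badly. We exploit this by taking a geometric mean over their ledgers.

\begin{proof}
Suppose that every ordered pair $(j,i)$ has a list of $k$ routes, at least $d$ of which are reliable in each scenario that contains both agents. For $j=i$, use $k$ copies of the trivial route. On a complete network, direct links give $k=d=1$. On a $(2f+1)$-connected network, a majority vote over $2f+1$ internally disjoint paths gives $k=d=1$. On a $\kappa$-connected network, $\kappa$ internally disjoint paths give $k=\kappa$ and $d=\kappa-f$. The paths exist by Menger's theorem.

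Agent~$j$ keeps a ledger with one account for each agent $i$ and each of the $k$ routes for $(j,i)$. Every agent holds $nk$ accounts in total, and we give each the weight $1/(nk)$. For each scenario $s$ that contains $j$, the ledger has $d$ entries. They are chosen so that, for each $i\in\A_s$, they use $d$ distinct accounts of $i$ with routes reliable in $s$. Each ledger then has $dm$ entries.

Fix a run of scenario $s$ and a checkpoint with current history $h$, and let $\nu=|\A_s|$. Let $Z$ be the set of the $d\nu$ entries for $s$ in all ledgers. By Proposition P3, their masses sum to at most $\nu dm$, so the geometric mean of these masses is at most $m$. By~\eqref{e:mass} and Proposition P4,
\[
M_s(h)\le m\prod_{i\in\A_s}\Big(\prod_{z\in Z}b_{c(z,i)}\Big)^{1/(d\nu)}.
\]
For fixed $i$, the $d\nu$ accounts $c(z,i)$ are distinct, and their balances sum to at most $nk$ by Proposition P2. The inequality of arithmetic and geometric means gives
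\[
M_s(h)\le m\Big(\frac{nk}{d\nu}\Big)^{\nu}\le m\,\theta\,\Big(\frac kd\Big)^n,
\]
where we used $(n/\nu)^\nu\le e^{n-\nu}\le e^f$ and $(n/\nu)^\nu\le e^{n/e}$. Both upper bounds now follow from~\eqref{e:cert}.

For the lower bound in part 1, let the first output of agent~1 name one of the $m$ scenarios that contain it. The named scenario has loss $m$ and the others have loss zero. A uniform choice has risk at most $1$. A deterministic method names some $s$ in its fault-free run. This is also a run of scenario $s$, because faulty agents may behave correctly. Hence $\Gamma\ge m$.

For part 3, put $g=\lfloor\kappa/(\kappa-f)\rfloor$ and choose $g$ disjoint groups of $\kappa-f$ agents on the side of size $\kappa$. Each group, together with the whole other side, forms a connected scenario in $\Sc_f$. These $g$ scenarios are link-disjoint. For any admissible weights on them, the $g$ weights of an agent on the other side have product at most $g^{-g}$. Some scenario therefore has weight product at most $g^{-(n-\kappa)}$. Apply Theorem~\ref{t:exact} to these scenarios and give all others zero loss.
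\end{proof}

Since $\theta m\le\min\{(en)^f,3^n\}$, part 1 gives the thresholds stated in the introduction. For fixed $f$ and $\kappa$, parts 2 and 3 match up to a polynomial factor whenever $\kappa-f$ divides $\kappa$. This includes $\kappa=f+1$, the least connectivity that guarantees the cut-set requirement, where the base of the exponential is $f+1$.

\section{Applications}\label{s:apps}
\subsection{Convergence of Resilient Optimization}
Let the inputs be local objectives and constraints, and let the outputs be iterates. For each scenario $s$, let $D_s^t\ge0$ be any Borel measure of the reliable agents' error at iteration $t$, such as an optimality gap or a consensus mismatch. No convexity is needed.

\begin{corollary}
Suppose that Assumption A1 holds.
\begin{enumerate}
\item If a method achieves $D_s^t\to0$ with probability one in every scenario and against every adversary, then a deterministic method achieves it in every run.
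\item Suppose that a method achieves $\Ex_\sigma[D_s^t]\le\varepsilon_t$ for all $s,\sigma,t$, where $\varepsilon_t>0$. Let $C>\Gamma$, and let $\alpha_t\ge0$ sum to $1$. Then a deterministic method achieves $D_s^t\le C\varepsilon_t/\alpha_t$ in every run, for all $t$ with $\alpha_t>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The price is finite by Theorem~\ref{t:main}. For part 1, use the indicator of nonconvergence as the loss. For part 2, use $\sum_t\alpha_tD_s^t/\varepsilon_t$, which has risk at most $1$.
\end{proof}

The accuracy at a prescribed iteration is thus preserved up to a factor that is independent of the dimension. The choice $\alpha_t=1/(t(t+1))$ preserves the asymptotic rate per iteration of a linearly convergent algorithm.

\subsection{Simultaneous Termination}
Theorem~\ref{t:main} turns every deterministic impossibility result under Assumption A1 into a constant lower bound on the failure probability. We illustrate this with the problem of~\cite{source}. Each input is a bit that records whether the agent's local criterion holds, and each output is \emph{stop} or \emph{continue}. An agent's stopping time is its first iteration with output \emph{stop}, or $\infty$ if there is none. We require only that the reliable agents have equal stopping times and that, in the fault-free scenario, this time is finite when all inputs are $1$ and infinite when all inputs are $0$.

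\begin{corollary}\label{c:term}
Let $f\ge1$ and let $G$ be $(f+1)$-connected. Suppose that $n\le3f$ or that $G$ has a cut-set of at most $2f$ agents. Then every termination method has failure probability at least $1/24$ in some scenario of $\Sc_f$, whatever its delay. The bound is $1/4$ if the fault-free failure probability is zero.
\end{corollary}
\begin{proof}
If $n\le3f$, split the agents into three nonempty groups of size at most $f$. Otherwise, split the cut-set into two nonempty groups of size at most $f$, and the remaining agents into two nonempty groups with no link between them. Let one agent simulate each group, copying its input to all members and taking the output of one member. This gives a method on a cycle of length three or four. Keep the fault-free scenario and the scenarios with one faulty group, allowing only the two parts of the cut-set to be faulty in the second case. These scenarios are connected, and the failure probabilities have not increased.

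No deterministic method solves this problem, by the covering argument of~\cite{flm}. Suppose one does, with $q'$ exchanges per iteration and stopping time $T$ in the fault-free run with all inputs $1$. Unroll the cycle into a two-way infinite path, with constant inputs $0$ on its left half and $1$ on its right half. Any two adjacent copies lie in a segment that is a copy of a scenario with one faulty group. Hence all copies have the same stopping time. Copies more than $q'T$ links to the right of the boundary stop at $T$. Copies equally far to the left do not stop by $T$, a contradiction.

On the triangle, give weight $1/4$ to each faulty scenario and $1/2$ to the fault-free one. The weight products are $1/16$ and $1/8$. On the four-cycle, let the two always reliable groups give $1/3$ to each scenario. Let the other two give $3/8$ to their faulty scenario and $5/8$ to the fault-free one. The products are $1/24$ and $25/576$. Failure probabilities below $1/24$ would therefore contradict Theorem~\ref{t:main}. If the fault-free risk is zero, let its weights tend to zero and divide the remainder equally at each agent. The other products tend to $1/4$ in both cases.
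\end{proof}

On such networks, the proviso in~\cite{source} that the faults have ceased cannot simply be dropped, even with randomization and an arbitrarily long delay.

\section{Remarks and Extensions}\label{s:remarks}
\subsection{Hidden Local State}
The results also hold for methods designed against an adversary that sees inputs, messages, and outputs but not internal coins. Replace each agent by one that draws its next messages or output from their conditional distribution given its own visible past. This is the usual passage to behavior strategies~\cite{kuhn}. Since the agents' coins are independent, the distribution of the visible data is unchanged under every such adversary. The new method hides nothing, so Definition D2 applies to it with the same risks.

\subsection{Limits of the Model}
The theorem fails with private links, because weak agreement is then solvable with arbitrarily small error for any number of faults~\cite{fitzi}. It fails in asynchronous networks, where consensus has a randomized solution~\cite{benor} but no deterministic one~\cite{flp}.

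It also fails with a trusted common coin, by the random threshold idea used for coordinated attack~\cite{vl}. Let agents with first input $0$ raise an alarm at time $0$, and let all agents forward alarms for $q$ exchanges. Each agent records when it first had an alarm, or $q$ if it had none. Under Assumption A1, the reliable records differ by at most $n-1$. A uniform threshold in $[q]$ is then revealed. An agent stops at once if its record is at least the threshold, and never stops otherwise. This meets the requirements of Corollary~\ref{c:term} with failure probability at most $(n-1)/q$.

Finally, a loss is a function of the reliable agents' inputs and outputs. Privacy and unpredictability are not of this form and are not preserved.

\subsection{Computational Burden}
For a problem with finitely many iterations and finite alphabets, the certificates are obtained by backward induction on $\mathcal{H}_s$, which may take exponential time. For general losses, Proposition P1 is only an existence statement. Rules R0--R5 can use any positive normalized supermartingales that satisfy~\eqref{e:cert}, so explicit certificates give an explicit deterministic method.

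\section{Conclusion}\label{s:conclusion}
When the reliable agents remain connected and cannot communicate secretly, local randomization improves the loss of a synchronous fault-tolerant method by at most a factor that depends on the network and the fault model. This holds for every problem and for any number of faults, and it is false as soon as the faults can form a cut-set. The problems solvable with arbitrarily small error under the requirement of~\cite{source} are therefore exactly those solvable deterministically.

Three questions remain open. The first is the exact exponential rate in Theorem~\ref{t:conn} when $f<\kappa\le2f$ and $\kappa-f$ does not divide $\kappa$. The second is how much of the slowdown in~\eqref{e:time} is necessary. The third is which optimization algorithms have certificates simple enough to make the deterministic method practical.

\end{document}
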